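# An Optimal Chain Rule for Local Complexity in Multi-Task Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task representation learning (MTRL), the tasks share a representation from a class $\mathcal H$, and each task has its own Lipschitz head from a class $\mathcal F$. Fast rates for this model depend on the local complexity of the composite class. We determine how large that complexity can be, given the geometry of $\mathcal H$ and the local complexity of the heads. The answer is a generic chaining functional of $\mathcal H$ in which every link pays a toll, namely the local complexity of the heads at that scale. This functional is always an upper bound. Conversely, it is attained up to absolute constants for every geometry, every head complexity, every sample size and every number of tasks. Its fixed point is the exact worst-case error of multi-task least squares. As consequences, we show when the fast rates of the two classes add with no logarithmic loss, and we obtain transfer rates that stay fast under label noise.

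## 1 Introduction

A common way to learn a task from few labels is to borrow a representation trained on other tasks. In MTRL there are $t$ source tasks with $n$ examples each and a target task with $m$ examples. One fits a shared $h\in\mathcal H$ and heads $f_1,\dots,f_t\in\mathcal F$ on the source data. One then keeps $h$ and fits a new head on the target data. The hope is that all $nt$ examples pay for the representation, while each task pays only for its head.

This hope is made precise by a **chain rule**, which splits the complexity of the composite class $\mathcal F^{\otimes t}(\mathcal H)$ between its two factors. Maurer [2016] and Tripuraneni et al. [2020] proved chain rules for global Gaussian width. Using the latter, Watkins et al. [2023] bounded the excess source risk for smooth losses by

$$\tilde O\left(\sqrt{L^*\Big(\frac{C(\mathcal H)}{nt}+\frac{C(\mathcal F)}{n}\Big)}+\frac{C(\mathcal H)}{nt}+\frac{C(\mathcal F)}{n}\right),$$

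where $C(\cdot)$ is a global complexity and $L^*$ is the best risk in the class. With noisy labels this decays like $n^{-1/2}$, even when the heads alone could be learned at rate $1/n$.

Faster rates come from *local* complexity, so Watkins et al. also proposed a local chain rule (their Theorem 5). It applies the global rule to the representations and the heads that occur in some predictor of small loss. These two sets need not be small. With linear heads, for example, one can rotate the representation and undo the rotation in the heads. The question behind their theorem therefore remains: *if $\mathcal H$ and $\mathcal F$ are each locally simple, how complex can their composition be locally?*

We answer this question up to absolute constants. Our contributions are as follows.

1. We bound the local width of $\mathcal F^{\otimes t}(\mathcal H)$ by a chaining functional $\Gamma$, with no logarithmic factor (Theorem 1).
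2. We prove a converse for every geometry of $\mathcal H$ and every local complexity of the heads (Theorem 2). Together the two results form a majorizing measure theorem for composite classes.
3. We bound the composite fast rate by the separate fast rates of $\mathcal H$ and $\mathcal F$. Under polynomial growth conditions the two rates simply add (Theorem 3).
4. We show that the fixed point of $\Gamma$ is the worst-case error of multi-task least squares (Theorem 4). We also give transfer rates in which $L^*$ is replaced by the approximation error (Theorem 5).

### 1.1 Our techniques

**Chaining with tolls.** Like Tripuraneni et al. [2020], we approximate the representation first and then cover the heads on top of the approximation. Each change of approximation requires paying for the heads again. We therefore let a chain skip scales, and let each representation choose which scales to skip. The heads are localized separately at every link, so the model need not be identifiable.

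**Trees with two kinds of nodes.** For the converse we show that either cheap chains exist or $\mathcal H$ contains a large tree of separated sets. One kind of node comes from the greedy argument of Talagrand [1992]. The other kind accounts for the tolls, and its children may lie at unrelated scales.

**Gated heads.** We turn the tree into a class with one head per leaf. The fine structure of a head is switched on only when the representation is near that leaf. At a fixed representation the heads branch along a single path and are simple. As the representation varies, they generate the whole tree.

### 1.2 Related work

The analysis of shared representations goes back to Baxter [2000]. The closest results to ours are the three chain rules above. Maurer's rule, and its Rademacher version by Chu and Raginsky [2023a], involve a further quantity, the width of the difference quotients of $\mathcal F$. Tripuraneni et al. avoid that quantity at the price of a logarithm. All of these are upper bounds.

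Local complexities were developed by Bartlett et al. [2005] and extended to several tasks by Yousefi et al. [2018]. Fast rates are known for linear representations [Du et al., 2021, Niu et al., 2024, Cai et al., 2026], for linear heads on nonlinear representations [Zhang et al., 2024], and for compositions of smoothness classes [Baraud and Birgé, 2014, Schmidt-Hieber, 2020]. Those analyses use the structure or the covering numbers of the classes involved.

The description of generic chaining by code lengths appears in Maurer [2010] and Chu and Raginsky [2023b]. Magen and Shamir [2023] use a Lipschitz function that reads a codeword and an example index from its input, and we use a similar embedding. Our passage from widths to risks uses the offset symmetrization of Liang et al. [2015].

**Notation.** We write $N=nt$. The letters $c,C$ denote positive absolute constants that may change between occurrences. $B(u,s)$ is the closed ball of radius $s$ around $u$.

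## 2 Problem setup and preliminaries

Representations map inputs to $\mathbb R^k$, and heads map $\mathbb R^k$ to $\mathbb R$. The source inputs are $X=(x_j^i)_{j\le t,\,i\le n}$, and $X_j$ is the part belonging to task $j$. With target head class $\mathcal F_0$, two-stage empirical risk minimization (ERM) computes

$$(\hat{\boldsymbol f},\hat h)\in\arg\min_{\boldsymbol f\in\mathcal F^{\otimes t},\,h\in\mathcal H}\sum_{j,i}\ell(f_j(h(x_j^i)),y_j^i),\qquad \hat f_0\in\arg\min_{f\in\mathcal F_0}\sum_{i\le m}\ell(f(\hat h(x_0^i)),y_0^i).$$

We assume that these minimizers exist and that all suprema are measurable. $R_{\rm source}$ is the average population risk of the source tasks, and $R_{\rm target}$ is the risk of the target task.

**Definition 1** (Task diversity [Tripuraneni et al., 2020, Watkins et al., 2023]). *The tasks are $(\nu,\varepsilon)$-diverse for $(\boldsymbol f^*,f_0^*,h^*)$ if every $h\in\mathcal H$ satisfies*

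$$\inf_{f\in\mathcal F_0}R_{\rm target}(f,h)-R_{\rm target}(f_0^*,h^*)\le\frac1\nu\Big(\inf_{\boldsymbol f}R_{\rm source}(\boldsymbol f,h)-R_{\rm source}(\boldsymbol f^*,h^*)\Big)+\varepsilon .$$

**Local width.** We identify functions with their values on $X$. A composite predictor is then a vector in $\mathbb R^N$, and $\mathcal H$ is a subset of $\mathbb R^{kN}$, which we assume bounded. On both spaces we use $\langle z,z'\rangle=N^{-1}\sum_i z_iz_i'$ and its norm $\|\cdot\|$. For vectors belonging to one task, $n$ replaces $N$. With $g$ a vector of independent standard normal variables, put

$$\mathfrak G(T)=\mathbb E\sup_{z\in T}\langle g,z\rangle,\qquad \mathfrak G(T,r)=\sup_u\mathfrak G(T\cap B(u,r)),\qquad\mathfrak G(\emptyset)=0 .$$

Rademacher widths are at most $\sqrt{\pi/2}$ times Gaussian widths, so our upper bounds cover local Rademacher complexity too.

**Definition 2** (Profile). *A profile is a nonzero, nondecreasing $\psi:[0,\infty)\to[0,\infty)$ such that $\psi(s)/s$ is nonincreasing. Its critical radius is the unique $r>0$ with $\psi(r)=r^2$. A head profile also satisfies $s/\sqrt n\le\psi(s)\le s$.*

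A profile is a sub-root function written in terms of the radius instead of its square. Every $T\subset\mathbb R^n$ has $\mathfrak G(T,s)\le s$, and $s/\sqrt n$ is the cost of one real parameter. The restriction on head profiles is therefore harmless.

**Assumption 1.**

- **A:** *Every $f\in\mathcal F$ is $L$-Lipschitz for the Euclidean norm.*
- **B:** *For a head profile $\psi$, we have $\mathfrak G(\mathcal F\circ h|_{X_j},s)\le\psi(s)$ for all $h\in\mathcal H$, $j\le t$ and $s>0$.*

We give $\mathcal H$ the distance $d(h,h')=L\|h-h'\|$.

**Definition 3** (Chaining with tolls). *A code is a map $\Lambda:\mathcal H\to[0,\infty]$ with $\sum_h e^{-\Lambda(h)}\le1$. A chain for $h$ is a sequence $h_1,\dots,h_J$ in $\mathcal H$, with $J\ge0$ and finite code lengths. Put $r_0=r$ and $r_i=d(h,h_i)$, and define*

$$\Gamma(r)=\inf_{\Lambda}\ \sup_{h\in\mathcal H}\ \inf_{h_1,\dots,h_J}\ \left\{\sum_{i=0}^{J-1}\Big[\psi(r_i)+r_i\sqrt{\frac{\Lambda(h_{i+1})}{N}}\Big]+r_J\right\}.\tag{1}$$

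We call the expression in braces the *cost* of the chain, its $i$-th bracket a *link*, and $\psi(r_i)$ the *toll* of that link. A single link to $h$ itself gives the union bound $\psi(r)+r\sqrt{\log|\mathcal H|/N}$. Halving the radius at each link gives Dudley-type bounds.

The cost is nondecreasing in each $r_i$. Multiplying $r$ by $a\ge1$ multiplies it by at most $a$. Hence $\Gamma$ is a profile, and $\psi(r)\le\Gamma(r)\le r$. We write $r_*$ for its critical radius, so that $n^{-1/2}\le r_*\le1$.

## 3 Main Results

We begin with the chain rule and its converse.

**Theorem 1** (Local chain rule). *Under Assumption 1, for every $r>0$,*

$$\mathfrak G(\mathcal F^{\otimes t}(\mathcal H),r)\le C\,\Gamma(r).$$

**Theorem 2** (Converse). *Fix $n,t,L,r$, a sample of $N$ distinct inputs, any class $\mathcal H$ and any head profile $\psi$. There are a representation class $\tilde{\mathcal H}$ isometric to $\mathcal H$ and a finite class $\mathcal F$ of $L$-Lipschitz heads such that $\mathfrak G(\mathcal F\circ h|_{X_j},s)\le9\psi(s)$ for all $h\in\tilde{\mathcal H}$, $j$ and $s$, and*

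$$\mathfrak G(\mathcal F^{\otimes t}(\tilde{\mathcal H}),r)\ge c\,\Gamma(r).$$

Isometric classes have the same covering numbers and the same Gaussian widths of all subsets. So no chain rule that sees $\mathcal H$ through such quantities, and $\mathcal F$ through $L$ and its local widths, improves on Theorem 1 by more than a constant. This holds for each $\mathcal H$ separately. If $\psi(s)\ge9s/\sqrt n$, applying Theorem 2 to $\psi/9$ removes the factor 9.

Next we express $\Gamma$ through the local widths of the two classes. Let $\phi$ be a profile with $\mathfrak G(L\mathcal H,s)\le\phi(s)$ for all $s$. Let $r_{\mathcal H}$ and $r_{\mathcal F}$ be the critical radii of $\phi$ and $\psi$. Thus $r_{\mathcal H}^2$ is the fast rate of the representation class on $nt$ examples, and $r_{\mathcal F}^2$ is that of the heads on $n$ examples.

**Theorem 3** (Decoupled rates). *For all $r>0$ and $\lambda\ge2$,*

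$$\Gamma(r)\le C\Big(\bar\phi(r)+\lambda\phi(r)+\sum_{i\ge0}\psi(\lambda^{-i}r)\Big),\qquad \bar\phi(r)^2=\sum_{q\ge0:\ 2^qr<\operatorname{diam}\mathcal H}4^{-q}\phi(2^qr)^2,\tag{2}$$

*where the diameter is taken in $d$. Consequently $r_*^2\le C(A_{\mathcal H}\,r_{\mathcal H}^2+A_{\mathcal F}\,r_{\mathcal F}^2)$, with*

$$A_{\mathcal H}=\log\Big(2+\frac{\operatorname{diam}\mathcal H}{r_{\mathcal H}}\Big),\qquad A_{\mathcal F}=1+\frac{\log n}{\log(2+r_{\mathcal F}/r_{\mathcal H})}.$$

*Let $\alpha\in(0,1]$. If $\phi(s)/s^{1-\alpha}$ is nonincreasing, $A_{\mathcal H}$ can be replaced by a constant depending only on $\alpha$. If $\psi(s)/s^{\alpha}$ is nondecreasing, so can $A_{\mathcal F}$.*

The factor $A_{\mathcal F}$ is also bounded, for arbitrary heads, once there are enough tasks that $r_{\mathcal H}\le n^{-c}r_{\mathcal F}$.

**Linear classes.** Suppose that $\mathcal H$ lies in a $p$-dimensional space of maps and the heads are linear. We can take $\phi(s)=s\sqrt{p/N}$ and $\psi(s)=s\min(1,\sqrt{k/n})$. This recovers the familiar form $r_*^2\le C(A_{\mathcal H}\,p/(nt)+k/n)$.

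**Networks with kernel heads.** Suppose we know only that $\mathfrak G(\mathcal H)\le\sqrt{C(\mathcal H)/N}$, as for norm-bounded networks, so that $\phi$ is constant. Let the heads lie in the unit ball of a kernel space. Assume that the normalized Gram eigenvalues on every $h(X_j)$ satisfy $\mu_l\le l^{-2b}$, with $b>1/2$. The head widths are then $O(s^{1-1/(2b)}/\sqrt n)$ [Mendelson, 2002]. Both logarithms disappear, and

$$r_*^2=O\Big(L\sqrt{C(\mathcal H)/(nt)}+n^{-2b/(2b+1)}\Big).$$

Without growth conditions the complexities need not add, even for the simplest geometry.

**Proposition 1.** *Let $(\mathcal H,d)$ be isometric to the unit ball of $\mathbb R^p$ with $p\le N$, so that we can take $r_{\mathcal H}^2=p/N$.*

1. *For every head profile, $r_*^2\ge c\,(p/N)\log(2+N/p)$.*
2. *Let $p=t=1$, $n\ge3$, and $\psi(s)=\min(s,n^{-1/2})$ on $[0,1]$. Then $\Gamma(1)$ is of order $\log^*(n)/\sqrt n$, where $\log^*$ is the iterated logarithm.*

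The first part shows that $A_{\mathcal H}$ has the right order. In the second, both classes have width $O(n^{-1/2})$ at radius one. By Theorem 2, a single real parameter in the representation can inflate that width by an unbounded factor.

### 3.1 Multi-task learning

The critical radius of $\Gamma$ has an exact statistical meaning.

**Theorem 4** (Worst-case error of least squares). *Fix $X$ and let $y_j^i=f_j^*(h^*(x_j^i))+g_j^i$, where $f_j^*\in\mathcal F$, $h^*\in\mathcal H$ and the noise is independent standard normal. Under Assumption 1, ERM with squared loss satisfies*

$$\mathbb E\|\hat{\boldsymbol f}\circ\hat h-\boldsymbol f^*\circ h^*\|^2\le C\,r_*^2 .$$

*Conversely, for every $n,t,L,\mathcal H$ and $\psi$, there are classes $\tilde{\mathcal H},\mathcal F$ as in Theorem 2, and a true predictor in them, for which this error is at least $c\,r_*^2$.*

### 3.2 Transfer learning

Now let all examples be independent, and identically distributed within each task. Let predictions lie in $[-1,1]$. Write $\Delta_{\rm source}$ and $\Delta_{\rm target}$ for the excess risks of $(\boldsymbol f^*,h^*)$ and $(f_0^*,h^*)$ over the best measurable $[-1,1]$-valued predictors. Both vanish in a well-specified model, however noisy the labels are.

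**Theorem 5.** *Let $\ell(\cdot,y)$ be 1-Lipschitz and $\kappa$-strongly convex on $[-1,1]$, with finite risks, and let the tasks be $(\nu,\varepsilon)$-diverse. Suppose that Assumption 1 holds almost surely with $r_*\le\bar r$. Suppose that for each $h$, the local widths of $\mathcal F_0\circ h$ on the target sample are almost surely bounded by a fixed head profile (for sample size $m$) with critical radius $r_{\mathcal F_0}$. For $\delta>0$ put*

$$\rho_{\rm source}=\frac{\bar r^2+\delta/(nt)}{\kappa},\qquad\rho_{\rm target}=\frac{r_{\mathcal F_0}^2+\delta/m}{\kappa}.$$

*Then with probability at least $1-2e^{-\delta}$,*

$$R_{\rm target}(\hat f_0,\hat h)-R_{\rm target}(f_0^*,h^*)\le C\Big(\sqrt{\Delta_{\rm target}\rho_{\rm target}}+\rho_{\rm target}+\frac{\sqrt{\Delta_{\rm source}\rho_{\rm source}}+\rho_{\rm source}}{\nu}+\varepsilon\Big).$$

In a well-specified model satisfying the two growth conditions of Theorem 3, the rate is $r_{\mathcal F_0}^2+(r_{\mathcal H}^2+r_{\mathcal F}^2)/\nu+\varepsilon$ for fixed $\kappa$ and $\delta$. Each class contributes its own fast rate at its own sample size.

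## 4 Proof Techniques

We outline the two main arguments here. Complete proofs are in the appendices.

**Proof sketch for Theorem 1.** Follow a chain for $h$. At link $i$ we hold a vector $u_i$ within $2r_i$ of $\boldsymbol f\circ h$. Then $\boldsymbol f\circ h_{i+1}$ lies within $3r_i$ of $u_i$, in a class whose representation is fixed. That piece has width $O(\psi(r_i))$, and we choose $u_{i+1}$ from an $r_{i+1}$-net of it. The net may be huge, but its entropy multiplies only radii of at most $r_{i+1}$. By Sudakov's inequality, it too costs $O(\psi(r_i))$.

**Proof sketch for Theorem 2.** Give each ball of $\mathcal H$ a potential, the value of the best tree inside it. At scale $s$, the heads can display about $\exp(N\psi(s)^2/s^2)$ separated patterns. A ball cannot contain that many separated sub-balls of nearly full potential, since they would form a better tree. So one affordable link takes every representation to a scale where the potential has dropped by $c\psi(s)$. The tolls telescope, and $\Gamma$ is bounded by the value of a tree. Gated heads convert that value into Gaussian width.

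## 5 Discussion

Theorem 1 uses the Lipschitz condition only to bound the Hausdorff distance between $\mathcal F^{\otimes t}\circ h$ and $\mathcal F^{\otimes t}\circ h'$. It remains true, with the same proof, when $d$ is that distance. This version needs no Lipschitz condition and identifies representations that differ by a symmetry of the heads.

Theorem 2 describes the worst case compatible with a geometry and a profile. Its isometric copy takes values in $\mathbb R^{kN+1}$, and a particular pair of classes may be simpler than the bound. The lower bound in Theorem 4 concerns ERM on the source tasks. We do not claim that Theorem 5 is minimax optimal. It complements the smooth-loss bound of Watkins et al. [2023], which needs no strong convexity and can be smaller when there is no noise.

## 6 Conclusion

The worst-case local complexity of a multi-task composite class is given by generic chaining over the representations, with one toll for the heads at each link. The same functional gives the worst-case error of least squares. Two natural next questions are the corresponding functional for compositions of many layers, and the sharp rule when the dimension $k$ is held fixed.

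# Appendices

## A Preliminaries on Gaussian processes

We use five standard facts about a bounded nonempty set $T$ [Ledoux and Talagrand, 1991, Chapter 3; Talagrand, 2014, Chapter 2]. For a single task, read $n$ for $N$.

**(G1) Concentration.** If $T\subset B(u,s)$, then $Z=\sup_{z\in T}\langle g,z-u\rangle$ has mean $\mathfrak G(T)\ge0$ and variance at most $s^2/N$. Each of $\pm(Z-\mathbb EZ)$ exceeds $s\sqrt{2x/N}$ with probability at most $e^{-x}$.

**(G2) Sudakov minoration.** If $T$ has an $s$-separated subset of size $M$, then $s\sqrt{\log M/N}\le C\mathfrak G(T)$. In particular, $T$ contains an $s$-net whose size obeys this bound.

**(G3) Comparison.** A 1-Lipschitz image of $T$ has width at most $\mathfrak G(T)$.

**(G4) Growth.** If $u_1,\dots,u_M$ are $s$-separated and $\emptyset\ne T_l\subset B(u_l,s')$, then

$$\mathfrak G\Big(\bigcup_lT_l\Big)\ge(cs-Cs')\sqrt{\log M/N}+\min_l\mathfrak G(T_l).$$

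**(G5) Majorizing measure theorem.** There are sets $T_p\subset T$, $p\ge0$, with $|T_p|\le2^{2^p}$ and

$$\sup_{z\in T}\sum_{p\ge0}2^{p/2}\operatorname{dist}(z,T_p)\le C\sqrt N\,\mathfrak G(T).$$

## B Technical lemmas

Write $T_h=\mathcal F^{\otimes t}\circ h\subset\mathbb R^N$.

**Lemma 1** (Products). *Under Assumption 1.B, $\mathfrak G(T_h,s)\le C\psi(s)$ for all $h$ and $s$.*

*Proof.* Fix $u=(u_1,\dots,u_t)$ and put

$$O_j=\sup_{z_j\in\mathcal F\circ h|_{X_j}}\Big[\langle g_j,z_j-u_j\rangle-\frac{\psi(s)}{s^2}\|z_j-u_j\|^2\Big].$$

For $z\in T_h\cap B(u,s)$ we have $\langle g,z-u\rangle\le\psi(s)+t^{-1}\sum_jO_j$.

Let $Z_q$ be the positive part of the supremum of $\langle g_j,z_j-u_j\rangle$ over $\|z_j-u_j\|\le2^qs$. By (G1),

$$(\mathbb EZ_q^4)^{1/4}\le\psi(2^qs)+C2^qs/\sqrt n\le C2^q\psi(s).$$

Also $O_j\le Z_0+\sum_{q\ge1}(Z_q-4^{q-1}\psi(s))_+$. Since $(x-a)_+\le x^4/a^3$, we get $\mathbb EO_j\le C\psi(s)\sum_{q\ge0}4^{-q}$. ∎

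**Lemma 2** (Peeling). *Let $0\in T\subset\mathbb R^N$ and $\sigma\ge N^{-1/2}$, and suppose $\mathfrak G(T,s)\le\sigma s$ for all $s\ge\sigma$. Let $\zeta:T\to\mathbb R^N$ be 1-Lipschitz with $\zeta(0)=0$. For $\eta\in(0,1]$, with probability at least $1-e^{-x}$,*

$$\sup_{z\in T}\big[\langle g,\zeta(z)\rangle-\eta\|z\|^2\big]\le C(\sigma^2+x/N)/\eta .$$

*Proof.* Put $a_q=2^q\sigma/\eta$. By (G1), (G3) and a union bound, with probability at least $1-e^{-x}$ we have for all $q\ge0$

$$\sup_{\|z\|\le a_q}\langle g,\zeta(z)\rangle\le a_q\Big(\sigma+\sqrt{2(x+q+1)/N}\Big)\le a_q\sigma\big(1+\sqrt{2q+2}\big)+a_q\sqrt{2x/N}.$$

This gives the claim for $\|z\|\le a_0$. If $a_{q-1}<\|z\|\le a_q$, we subtract at least $\eta a_q^2/4$. Half of this reduces the first term to at most $C\sigma^2/\eta$. The other half reduces the second to at most $4x/(\eta N)$. ∎

**Lemma 3** (Risk of ERM). *Let the loss be as in Theorem 5. Let $\Theta$ be a class of $t$-tuples of $[-1,1]$-valued predictors. Suppose that almost surely $\mathfrak G(\Theta,s)\le\sigma s$ for all $s\ge\sigma$, where $\sigma\ge N^{-1/2}$. Fix $\theta^*\in\Theta$, with excess risk $\Delta$ over the best measurable $[-1,1]$-valued predictors, and put $\rho=(\sigma^2+\delta/N)/\kappa$. With probability at least $1-e^{-\delta}$, ERM satisfies*

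$$R(\hat\theta)-R(\theta^*)\le C(\sqrt{\Delta\rho}+\rho).$$

*Proof.* Write $P$ and $P_N$ for the task-averaged population and empirical means. Put $z=\theta-\theta^*$, $\xi=\ell_\theta-\ell_{\theta^*}$ and $\eta=(\kappa/8)\min(1,\sqrt{\rho/\Delta})$. The assumptions force $\kappa\le1$. Hence $\zeta=\xi-\eta z^2/2$ is, pointwise, a $5/4$-Lipschitz function of $z$ that vanishes at $0$. Consider

$$S=\sup_\theta\big[(P-P_N)\xi-\eta Pz^2\big]=\sup_\theta\Big[(P-P_N)\zeta-\frac\eta2(P+P_N)z^2\Big].$$

Replace $P$ by an independent copy of the sample, using Jensen's inequality. Swap corresponding examples according to independent signs, and separate the two samples by convexity. Each sign has the form $\sqrt{\pi/2}\,\mathbb E[g_i\mid\operatorname{sign}g_i]$, so Jensen's inequality gives, for $\lambda>0$,

$$\mathbb Ee^{\lambda S}\le\mathbb Ee^{2\lambda S'},\qquad S'=\sup_\theta\Big[\sqrt{\pi/2}\,\langle g,\zeta\rangle-\frac\eta2\|z\|^2\Big].$$

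Given the sample, Lemma 2 shows that $S'\le C_1(\sigma^2+x/N)/\eta$ with probability at least $1-e^{-x}$. For $\lambda=\eta N/(4C_1)$ this yields $\mathbb Ee^{\lambda S}\le2e^{N\sigma^2/2}$. By Markov's inequality, $S\le C\kappa\rho/\eta$ with probability at least $1-e^{-\delta}$.

Let $\mathcal E=R(\hat\theta)-R(\theta^*)$, which we may assume positive. Strong convexity around the best measurable predictors gives $Pz^2\le4(\mathcal E+2\Delta)/\kappa$ at $\theta=\hat\theta$. Since $P_N\xi\le0$ there,

$$\mathcal E\le\eta Pz^2+S\le\mathcal E/2+\sqrt{\Delta\rho}+C\max(\rho,\sqrt{\Delta\rho}).\qquad∎$$

## C Proofs of main results

### C.1 Proof of Theorem 1

Fix $W>\Gamma(r)$ and a code under which every $h$ has a chain of cost at most $W$. Note that $r/\sqrt N\le W$. Put $s_q=2^{-q}r$, and let $Q$ be the least $q$ with $s_q\le r/\sqrt N$.

**Making the radii dyadic.** Given a chain, let $q_i$ be the largest $q\in\{0,\dots,Q\}$ with $r_i\le s_q$, or $0$ if there is none. If $q_i<Q$, then $r_i>s_{q_i}/2$. Keep only those $h_i$ for which $q_i$ exceeds all earlier levels, and replace their radii by $s_{q_i}$.

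The new link arriving at a retained $h_i$ starts from radius at most $s_{q_{i-1}}<2r_{i-1}$. It therefore costs at most twice the old link arriving at $h_i$. The last radius is at most $2r_J+r/\sqrt N$. So every $h$ has a chain of cost at most $3W$, computed with radii

$$r_i=s_{q_i},\qquad 0=q_0<q_1<\dots<q_J,\qquad d(h,h_i)\le r_i\ \ (i\ge1).$$

**Approximating a predictor.** For $h'\in\mathcal H$, $u'\in\mathbb R^N$ and $q\ge0$, put $S(h',u',q)=T_{h'}\cap B(u',3s_q)$. By Lemma 1 its width is at most $C\psi(s_q)$. By (G2), for each $q'>q$ we can fix an $s_{q'}$-net $\mathcal N$ in this set with

$$s_{q'}\sqrt{\log|\mathcal N|/N}\le C\psi(s_q).\tag{3}$$

Fix a center $u_0$, and let $z=\boldsymbol f\circ h\in B(u_0,r)$. We construct $u_i$ with $\|z-u_i\|\le2r_i$. By Assumption 1.A, the vector $\boldsymbol f\circ h_{i+1}$ is within $r_{i+1}$ of $z$, so it lies in $S(h_{i+1},u_i,q_i)$. Let $u_{i+1}$ be a point nearest to it in the $r_{i+1}$-net $\mathcal N_{i+1}$ of that set. Then $\|z-u_{i+1}\|\le2r_{i+1}$.

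**A union bound.** Call $\omega_i=(h_1,q_1,u_1,\dots,h_i,q_i,u_i,h_{i+1})$ a history, and give it the weight

$$w(\omega_i)=\sum_{a=1}^{i+1}\Lambda(h_a)+\sum_{a=1}^i\log|\mathcal N_a|+2q_i+1 .$$

At most $2^q$ sequences of levels end at $q$. Summing successively over the other entries gives $\sum_\omega e^{-w(\omega)}\le\sum_{q\ge0}2^qe^{-2q-1}\le1$. By (G1), with probability at least $1-e^{-x}$, every history satisfies

$$\sup_{z'\in S(h_{i+1},u_i,q_i)}\langle g,z'-u_i\rangle\le C\psi(r_i)+3r_i\sqrt{2(w(\omega_i)+x)/N}.$$

The radii at least halve at each link. Subadditivity of the square root and (3) therefore give

$$\sum_{i<J}r_i\sqrt{w(\omega_i)}\le2\sum_{a=1}^Jr_{a-1}\sqrt{\Lambda(h_a)}+2\sum_{a=1}^Jr_a\sqrt{\log|\mathcal N_a|}+Cr\le C\sqrt N\,W .$$

Add the increments $\langle g,u_{i+1}-u_i\rangle$ and the remainder $\langle g,z-u_J\rangle\le2r_J\|g\|$. With probability at least $1-e^{-x}$,

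$$\sup_z\langle g,z-u_0\rangle\le CW(1+\sqrt x+\|g\|).$$

Integrating this tail and using $\mathbb E\|g\|\le1$ proves the theorem. ∎

### C.2 Proof of Theorem 2

Let $K\ge8$ be an absolute constant, to be fixed in Lemma 7. Put $s_q=K^{-q}r$, and let $Q$ be the least $q$ with $s_q\le r/\sqrt N$. For $s<r$, let $\mathcal H(h,s)$ be the set of members of $\mathcal H$ within distance $s$ of $h$. For $s\ge r$, let it be all of $\mathcal H$.

**Sign vectors.** Let $D_*$ be the largest power of two not exceeding $n$. For a power of two $D\le D_*$, split the first $D_*$ coordinates of a task into $D$ equal consecutive blocks. Let $E_D\subset\mathbb R^n$ consist of the vectors that are constant on each block and zero elsewhere. These spaces are nested, and $\dim E_D=D$.

Choose a maximal subset of $\{\pm1\}^{Dt}$ with pairwise Hamming distances above $Dt/4$. By Hoeffding's inequality it has at least $e^{Dt/8}$ elements. Writing these signs on the blocks of the $t$ tasks gives a set $\Xi_D\subset E_D^{\,t}\subset\mathbb R^N$. Its vectors have entries in $[-1,1]$ and are $2^{-1/2}$-separated.

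Let $D_q$ be the largest power of two not exceeding $n\psi(s_q)^2/s_q^2\in[1,n]$. Put $M_q=|\Xi_{D_q}|\ge2$ and $M_*=|\Xi_{D_*}|$. Then

$$\frac{\psi(s_q)}4\le s_q\sqrt{\frac{\log M_q}N}\le\psi(s_q),\qquad\sqrt{\frac{\log M_*}N}\ge\frac14 .\tag{4}$$

**Trees.** Each node $v$ of a tree carries a nonempty set $A_v\subset\mathcal H$ and a level $q_v\in\{0,\dots,Q+2\}$. A child $w$ of $v$ has $A_w\subset A_v$ and $q_w>q_v$. Distinct siblings satisfy

$$d(A_w,A_{w'})\ge\max(s_{q_w},s_{q_{w'}}).$$

Each internal node $v$ is assigned one of two kinds.

- A *head node* has at most $M_{q_v}$ children.
- A *representation node* has at most $M_*$ children, all at level $q_v+2$.

A node with $M$ children has gain $s_{q_v}\sqrt{\log M/N}$. The value of a tree is the smallest total gain along a path from the root to a leaf.

Let $V_q(A)$ be the largest value of a tree with root $(A,q)$. Only finitely many values are possible, so all maxima below are attained. $V_q(A)$ is nondecreasing in $A$. It is nonincreasing in $q$, because a head node may have a single child. Put

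$$U_q(h)=V_q(\mathcal H(h,3s_q)),\qquad V=V_0(\mathcal H).$$

Then $V=U_0(h)\ge U_1(h)\ge\dots\ge0$ for every $h$.

The first lemma is the greedy step of Talagrand [1992], stopped after $M_*$ points.

**Lemma 4.** *Let $q<Q$ and $A=\mathcal H(b,s_q)$ with $b\in\mathcal H$. There is a finite list $b_1,b_2,\dots$ in $A$ such that each $h\in A$ satisfies one of the following.*

1. *$d(h,b_l)\le s_{q+1}$ for some $l$ with $s_q\sqrt{\log l/N}\le U_q(h)-U_{q+2}(h)$.*
2. *$s_q\le4V$.*

*Proof.* Among the points of $A$ farther than $s_{q+1}$ from $b_1,\dots,b_{l-1}$, choose $b_l$ to maximize $U_{q+2}$. Stop when no point remains or when $M_*$ points have been chosen.

The sets $\mathcal H(b_l,3s_{q+2})$ are at mutual distance at least $s_{q+1}-6s_{q+2}\ge s_{q+2}$. They lie in $\mathcal H(h,3s_q)$ for every $h\in A$. They can therefore be the children of a representation node at level $q$.

Suppose $b_l$ is the first point within $s_{q+1}$ of $h$. Then $h$ was a candidate at steps $1,\dots,l$, so $U_{q+2}(b_a)\ge U_{q+2}(h)$ for all $a\le l$. Attaching optimal trees to the first $l$ children gives

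$$U_q(h)\ge s_q\sqrt{\log l/N}+U_{q+2}(h).$$

If there is no such $l$, the list has $M_*$ points, and (4) gives $V\ge U_q(h)\ge s_q/4$. ∎

The second lemma pays for the tolls.

**Lemma 5.** *Let $q<Q$ and $A=\mathcal H(b,s_q)$ with $b\in\mathcal H$. There is a set $\mathcal C\subset A$ with $|\mathcal C|<M_q$ such that each $h\in A$ has a level $p\in[q,Q]$ with both of the following properties.*

1. *Either $p=q$ or $d(h,\mathcal C)\le s_p$.*
2. *Either $p=Q$ or $\psi(s_q)\le4(U_q(h)-U_{p+2}(h))$.*

*Proof.* Put $\tau=V_q(\mathcal H(b,2s_q))-\psi(s_q)/4$. Let $p(h)$ be the least $p\in[q,Q]$ with $U_{p+2}(h)\le\tau$, or $Q$ if there is none. Property 2 holds because $\mathcal H(b,2s_q)\subset\mathcal H(h,3s_q)$. Moreover, $U_{p(h)+1}(h)>\tau$ whenever $p(h)>q$.

Call $h\in A$ uncovered if $p(h)>q$ and no chosen point is within $s_{p(h)}$ of it. Repeatedly choose an uncovered point $b_l$ with the largest level $p_l=p(b_l)$. Then $p_1\ge p_2\ge\cdots$, and $d(b_a,b_l)>s_{p_l}$ for $a<l$.

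Give the set $\mathcal H(b_l,3s_{p_l+1})$ the level $p_l+1$. For $a<l$, the corresponding sets are at distance at least $s_{p_l}-6s_{p_l+1}\ge s_{p_l+1}$, which is the larger of their two scales. All these sets lie in $\mathcal H(b,2s_q)$, and each is the root of a tree of value greater than $\tau$.

If $M_q$ points were chosen, these sets could be the children of a head node. By (4), this would give $V_q(\mathcal H(b,2s_q))>\psi(s_q)/4+\tau$, a contradiction. The process therefore ends earlier, and the chosen points form $\mathcal C$. ∎

**Lemma 6.** $\Gamma(r)\le C(V+\psi(r))$.

*Proof.* Fix the lists and sets of Lemmas 4 and 5 for every pair $(b,q)$. We build a chain for $h$ in rounds. A round starts in a state $(b,q)$ with $h\in\mathcal H(b,s_q)$. The first state is $(b_0,0)$ for a fixed $b_0$. We stop as soon as level $Q$ is reached. A round has two steps.

1. Apply Lemma 5 at $(b,q)$. Choose $b'\in\mathcal C\cup\{b\}$ with $h\in\mathcal H(b',s_p)$, taking $b'=b$ if $p=q$. Append $b'$ to the chain if $p>q$.
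2. Apply Lemma 4 at $(b',p)$. In its first case, append $b_l$ and move to the state $(b_l,p+1)$. Otherwise stop.

Give the choice of $b'$ the length $\log(2M_q)$. Give the choice of $(p,l)$ the length $2\log l+p+2$. At each step, the sum of $e^{-\text{length}}$ over the available choices is at most $1/2$. Each nonempty sequence of choices determines a point of $\mathcal H$. Let $\Lambda$ be the least total length of a sequence that determines the point. Then $\sum e^{-\Lambda}\le\sum_{a\ge1}2^{-a}=1$, so $\Lambda$ is a code.

Successive links start from strictly increasing levels. By subadditivity of the square root, a choice of length $x$ made at level $q$ adds at most $2s_q\sqrt{x/N}$ to the cost, summed over its own link and all later ones. Each round also pays at most $2\psi(s_q)$ in tolls. By (4) and Lemma 4, a round therefore contributes at most

$$C\Big(\psi(s_q)+U_p(h)-U_{p+2}(h)+s_p\sqrt{(p+2)/N}\Big).$$

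In every round but the last, Lemma 5 gives

$$\psi(s_q)\le4\sum_{a=q}^{p+1}\big(U_a(h)-U_{a+1}(h)\big).$$

The next round starts at level $p+1$, so each index $a$ occurs at most twice. Hence the terms $\psi(s_q)$ sum to at most $8V+\psi(r)$.

The levels $p$ of different rounds are distinct. So the differences $U_p-U_{p+2}$ sum to at most $2V$, and the remaining terms sum to at most $Cr/\sqrt N$. The final radius is at most $\max(r/\sqrt N,4V)$. Since $r/\sqrt N\le\psi(r)$, the lemma follows. ∎

We now construct the heads. View $\mathcal H$ as a subset of the Euclidean space $E=(\mathbb R^{kN},d)$.

**Lemma 7.** *There is a finite family of maps $\Phi_a:E\to[-2r,2r]^N$ with the following properties.*

1. *Each coordinate of each $\Phi_a$ is $4(K^2+1)$-Lipschitz.*
2. *For every $e\in E$, task $j$ and radius $s$, the set $\{\Phi_a(e)|_{X_j}\}_a$ has local width at most $8\psi(s)$.*
3. *The set $\{\Phi_a(h):a,\ h\in\mathcal H\}$ has width at least $c\max(V,\psi(r))$.*

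*Proof.* Suppose first that $V\le\psi(r)$. Take the constant maps $r\xi$ with $\xi\in\Xi_{D_0}$. Their local width on a task is at most $\min(s,r)\sqrt{D_0/n}\le\psi(s)$. Property 3 follows from (G2) and (4).

Otherwise take a tree of value $V$. Give the children $w$ of a node $v$ distinct vectors $\xi_w$. Take them from $\Xi_{D_{q_v}}$ if $v$ is a head node and from $\Xi_{D_*}$ otherwise. When $a$ is a descendant of $v$, write $\xi_{v\to a}$ for the vector of the child of $v$ leading to $a$.

Define the gates $\chi_{\rm root}=1$ and, for the other nodes,

$$\chi_w(e)=\min\big\{1,\ \big(2-4d(e,A_w)/s_{q_w}\big)_+\big\}.$$

Call $w$ *active* at $e$ if $\chi_w(e)>0$. By separation, two siblings are never both active. If a child is active, the gate of its parent equals 1. So the active nodes form a path from the root, and only the last of them can have a gate in $(0,1)$.

For each leaf $a$ define

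$$\Phi_a(e)=\sum_{\substack{v\text{ representation node}\\ w\text{ child of }v}}s_{q_v}\chi_w(e)\,\xi_w\ +\sum_{\substack{v\text{ head node}\\ v\text{ ancestor of }a}}s_{q_v}\chi_v(e)\,\xi_{v\to a}.\tag{5}$$

Only active nodes $v$ contribute, each with at most one term. Hence all entries lie in $[-2r,2r]$.

*Property 1.* A coordinate of (5) has the form $\sum_w\alpha_w\chi_w$ with $|\alpha_w|\le(K^2+1)s_{q_w}$. The gate $\chi_w$ is $4/s_{q_w}$-Lipschitz, and its gradient vanishes almost everywhere on $\{\chi_w\in\{0,1\}\}$. At almost every point, therefore, at most one term has a nonzero gradient. This gives the Lipschitz bound.

*Property 2.* Fix $e$, $j$ and $s$, and restrict all vectors to task $j$. The first sum in (5) does not depend on $a$, so we discard it.

Let $v_1,v_2,\dots$ be the active head nodes, with levels $q_1<q_2<\cdots$. A leaf $a$ descends from exactly $v_1,\dots,v_i$ for some $i\ge0$. For $l<i$ we have $\xi_{v_l\to a}=\xi_{v_l\to v_{l+1}}$, which does not depend on $a$. Thus, given $i$, only the last term of the second sum varies with $a$.

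Split that sum into a coarse part, with $s_{q_l}\ge s$, and a fine part, with $s_{q_l}<s$. The fine part has norm at most $2s$.

Since $\psi(s)/s$ is nonincreasing, all coarse parts lie in one space $E_D$ with $D\le n\psi(s)^2/s^2$. If the heads lie in a ball of radius $s$, their coarse parts lie in a ball of radius $3s$. These parts therefore have width at most $3s\sqrt{D/n}\le3\psi(s)$.

Let $\Pi_D$ be the orthogonal projection onto $E_D$. The inner product of $g$ with any fine part is at most

$$\sum_{l\text{ fine}}s_{q_l}\,|\langle g,\xi_{v_l\to v_{l+1}}\rangle|+\max_{l\text{ fine}}s_{q_l}\|\Pi_{D_{q_l}}g\|,$$

where the sum omits the last active head node. The sum has mean at most $2s/\sqrt n$. The $l$-th variable in the maximum has mean at most $\psi(s_{q_l})\le\psi(s)$ and standard deviation at most $s_{q_l}/\sqrt n$. So the maximum has mean at most $\psi(s)+2s/\sqrt n$. The total width is at most $4\psi(s)+4s/\sqrt n\le8\psi(s)$.

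*Property 3.* Choose $h_a\in A_a$ for each leaf. At $h_a$, exactly the nodes on the path to $a$ are active, and their gates equal 1. Hence

$$\Phi_a(h_a)=\sum_{v\text{ ancestor of }a}s_{q_v}\xi_{v\to a}.$$

Let $T_v$ be the set of these vectors for the leaves in the subtree of $v$. If $v$ has $M$ children $w$, the sets $T_w$ lie in balls of radius $2s_{q_v}/K$ whose centers are $s_{q_v}/\sqrt2$-separated. For a large enough absolute constant $K$, (G4) gives

$$\mathfrak G(T_v)\ge c\,s_{q_v}\sqrt{\log M/N}+\min_w\mathfrak G(T_w).$$

Induction from the leaves yields $\mathfrak G(T_{\rm root})\ge cV$. ∎

**Completing the proof.** Number the inputs $x_1,\dots,x_N$ and put $c_0=1/(8(K^2+1))$. For $h\in\mathcal H\subset\mathbb R^{kN}$ define

$$\tilde h(x_i)=\big(N^{-1/2}h,\ ir/L\big)\in\mathbb R^{kN+1}.$$

At every input, the Euclidean distance between $\tilde h(x_i)$ and $\tilde h'(x_i)$ is $\|h-h'\|$. Thus $\tilde{\mathcal H}$ is isometric to $\mathcal H$, on the whole sample and on every part of it.

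Define $f_a(N^{-1/2}e,\ ir/L)=c_0\Phi_a(e)_i$. Interpolate linearly in the last coordinate, and extend as a constant beyond its range. This function is $L/2$-Lipschitz in the first $kN$ coordinates and $L/2$-Lipschitz in the last. Hence it is $L$-Lipschitz.

For use in Theorem 4, also include the constant head $f^*=-3c_0r$. One extra head raises a local width by at most $s/\sqrt n$, so the head widths are at most $9\psi(s)$.

Using the same $f_a$ on all tasks shows that the composite class contains every $c_0\Phi_a(h)$. These vectors lie in $B(0,r)$. By Lemmas 6 and 7, their width is at least $c\,\Gamma(r)$. ∎

### C.3 Proof of Theorem 3

By (G2), a ball of radius $2s$ in $\mathcal H$ is covered by $\exp(CN\phi(s)^2/s^2)$ balls of radius $s$. Apply this at the scales $s=2^qr<\operatorname{diam}\mathcal H$. It follows that $\mathcal H$ is covered by $M$ balls of radius $r$, with $r\sqrt{\log M/N}\le C\bar\phi(r)$.

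In each ball take the sets $T_p$ of (G5), and give their points the length $\log M+2^{p+1}$. Keeping the shortest length assigned to each point defines a code.

For $h$ in a given ball and $i\ge1$, let $p_i$ be the least $p$ with $d(h,T_p)\le\lambda^{-i}r$. Let $h_i$ be a nearest point of $T_{p_i}$. If $p_i=p\ge1$, then $\lambda^{-i}r<d(h,T_{p-1})$. Therefore

$$\sum_{i\ge1}\lambda^{-(i-1)}r\,2^{p_i/2}\le2r+2\lambda\sum_{p\ge1}2^{p/2}d(h,T_{p-1})\le2r+C\lambda\sqrt N\phi(r).$$

Insert this chain in (1), let $J\to\infty$, and use $r/\sqrt N\le\psi(r)$. This proves (2).

For the critical radius we may assume $r:=r_*\ge r_{\mathcal H}+r_{\mathcal F}$. Take $\lambda=2+r_{\mathcal F}/r_{\mathcal H}$, so that $\lambda\phi(r)\le(2r_{\mathcal H}+r_{\mathcal F})r$. Each term of $\bar\phi(r)^2$ is at most $r_{\mathcal H}^2r^2$, and there are at most $CA_{\mathcal H}$ terms.

For the tolls, use $\psi(s)\le r_{\mathcal F}s$ when $s\ge r_{\mathcal F}$, and $\psi(s)\le\min(s,r_{\mathcal F}^2)$ otherwise. This gives

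$$\sum_i\psi(\lambda^{-i}r)\le2r_{\mathcal F}r+r_{\mathcal F}^2\Big(3+\frac{\log(1/r_{\mathcal F})}{\log\lambda}\Big)\le2r_{\mathcal F}r+3A_{\mathcal F}r_{\mathcal F}^2,$$

because $r_{\mathcal F}\ge n^{-1/2}$. Hence

$$r^2=\Gamma(r)\le Cr\big(\sqrt{A_{\mathcal H}}\,r_{\mathcal H}+r_{\mathcal F}\big)+CA_{\mathcal F}r_{\mathcal F}^2,$$

which implies the claim.

Under the first growth condition, $\bar\phi(r)^2\le\phi(r)^2\sum_q4^{-\alpha q}$. Under the second, $\sum_i\psi(\lambda^{-i}r)\le\psi(r)\sum_i2^{-\alpha i}$. These bounds remove $A_{\mathcal H}$ and $A_{\mathcal F}$, respectively. ∎

### C.4 Proof of Theorem 4

Let $u$ be the true mean vector and $\hat z$ the fitted vector. Then $\hat z$ maximizes

$$O(z)=\langle g,z-u\rangle-\tfrac12\|z-u\|^2$$

over the composite class.

**Upper bound.** Since $O(\hat z)\ge0$,

$$\tfrac14\|\hat z-u\|^2\le\sup_z\big[\langle g,z-u\rangle-\tfrac14\|z-u\|^2\big].$$

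By Theorem 1, the local width at radius $s\ge r_*$ is at most $Cr_*s$. Apply Lemma 2 with $\sigma=Cr_*$ and integrate the tail.

**Lower bound.** Use the classes of Section C.2 at radius $r=c_1r_*$, for a small constant $c_1$. Let every task have the true head $f^*$. Under every representation, each other head differs from $f^*$ at every input by an amount in $[c_0r,r]$. Since $\Gamma(r)\ge rr_*=r^2/c_1$, a small enough $c_1$ gives

$$\mathbb EO(\hat z)\ge c\,\Gamma(r)-r^2/2\ge c_2\Gamma(r).$$

For a nonempty set $I$ of tasks, put $\beta=|I|/t$. Let $Z_I$ be the supremum of $\langle g,z-u\rangle$ over the predictors that use $f^*$ outside $I$, and put $Z_\emptyset=0$.

Restricting to the tasks in $I$ preserves distances in $\tilde{\mathcal H}$ and replaces $N$ by $\beta N$. This multiplies (1) by at most $\beta^{-1/2}$. Theorem 1, with the profile $\min(s,9\psi(s))$, therefore gives

$$\mathbb EZ_I\le\beta\cdot C\beta^{-1/2}\Gamma(r).$$

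The vectors involved lie in $B(u,\sqrt\beta\,r)$. By (G1) and a union bound over at most $2^t$ sets, for $\beta_0\in(0,1)$,

$$\mathbb E\max_{|I|\le\beta_0t}Z_I\le C\sqrt{\beta_0}\,\big(\Gamma(r)+r/\sqrt n\big)\le C\sqrt{\beta_0}\,\Gamma(r).$$

For the set $[t]$ of all tasks, (G1) also gives $\mathbb EZ_{[t]}^2\le C\Gamma(r)^2$.

Let $\Omega$ be the event that ERM uses a head other than $f^*$ on more than $\beta_0t$ tasks. By the Cauchy–Schwarz inequality,

$$c_2\Gamma(r)\le\mathbb E\max_{|I|\le\beta_0t}Z_I+\mathbb E[Z_{[t]}\mathbf 1_\Omega]\le C\Gamma(r)\big(\sqrt{\beta_0}+\sqrt{\mathbb P(\Omega)}\big).$$

For a small absolute $\beta_0$ we get $\mathbb P(\Omega)\ge c$. On $\Omega$ we have $\|\hat z-u\|^2\ge\beta_0c_0^2r^2$, which proves the lower bound. ∎

### C.5 Proof of Theorem 5

By Theorem 1, Lemma 3 applies to $\mathcal F^{\otimes t}(\mathcal H)$ with $\sigma=C\bar r$. Combining it with task diversity, with probability at least $1-e^{-\delta}$ there is $\tilde f\in\mathcal F_0$ such that

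$$R_{\rm target}(\tilde f,\hat h)-R_{\rm target}(f_0^*,h^*)\le A:=\frac C\nu\big(\sqrt{\Delta_{\rm source}\rho_{\rm source}}+\rho_{\rm source}\big)+\varepsilon+\rho_{\rm target}.$$

The last term allows for the infimum over $\mathcal F_0$ not being attained.

Condition on the source data. Apply Lemma 3 to the single-task class $\mathcal F_0\circ\hat h$, with $\sigma=r_{\mathcal F_0}$ and comparator $\tilde f\circ\hat h$. This comparator has $\Delta\le\Delta_{\rm target}+A$. With conditional probability at least $1-e^{-\delta}$, the excess target risk is at most

$$A+C\Big(\sqrt{(\Delta_{\rm target}+A)\rho_{\rm target}}+\rho_{\rm target}\Big).$$

The inequality $\sqrt{A\rho_{\rm target}}\le A+\rho_{\rm target}$ completes the proof. ∎

### C.6 Proof of Proposition 1

Fix any code. The balls with centers $h'$ and radii $\frac12e^{-\Lambda(h')/p}$ have total volume at most $2^{-p}$ times that of the unit ball. Some $h$ lies outside all of them. Every chain for this $h$ satisfies

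$$\Lambda(h_i)\ge p\log\frac1{2r_i}\qquad(i\ge1).\tag{6}$$

**Part 1.** Let $r\le1$. Either $r_J>r/2$, or some link has $r_i>r/2\ge r_{i+1}$. By (6),

$$\Gamma(r)\ge\frac r2\min\Big\{1,\sqrt{\frac{p\log(1/r)}N}\Big\}.$$

If $r_*\ge\min\{1/2,(p/N)^{1/4}\}$, the claim is immediate. Otherwise the display at $r=r_*$ gives $r_*^2\ge p\log(1/r_*)/(4N)$, and $\log(1/r_*)\ge c\log(2+N/p)$.

**Part 2.** Put $W=2\sqrt n\,\Gamma(1)\ge2$. Choose a code under which every representation has a chain of cost at most $W/\sqrt n$, and consider the chain of the $h$ above. Each link has $r_i\sqrt{\Lambda(h_{i+1})}\le W$. By (6),

$$1/r_{i+1}\le2\exp(W^2/r_i^2).$$

Since $r_J\le W/\sqrt n$, there is a first index $I$ with $r_I\le W/\sqrt n$. Every earlier link pays a toll of at least $n^{-1/2}$, so $I\le W$.

The numbers $x_i=\max(W,1/r_i)$ satisfy $x_0=W$, $x_{i+1}\le2\exp(x_i^4)$ and $x_I^2\ge\sqrt n$. Each step increases $\log^*x_i$ by at most a constant. Hence $\log^*n\le CW$.

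For the upper bound, put $a_0=1$ and $a_{i+1}=\exp(-a_i^{-2})$. Take an $a_{i+1}$-net of $[-1,1]$ with at most $2/a_{i+1}$ points, and give its points the length $a_i^{-2}+i+2$. These lengths define a code. In the chain through successive nets, each link costs at most $C/\sqrt n$. The radius falls below $n^{-1/2}$ after at most $C\log^*n$ links. ∎
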